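\documentclass[11pt, a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Disp}{\mathcal{D}}

\title{\textbf{Matching the Mean:\\ A Direct Proof of the Advantage Sampling Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li's advantage sampling bound limits the probability $p$ that a policy draws an action whose advantage $X$ is at least $c$. We prove all three parts by averaging three pointwise inequalities. The only substantial part is Cantelli's inequality, and it follows from one observation: the convex combination $(1-p)X+pc$ has the same mean as $c\,\one\{X\ge c\}$ and at least as large a square. The proof uses no optimization, no constant borrowed from the answer, and no Cauchy--Schwarz inequality. The same comparison identifies the equality case and shows that the two-point fork is extremal for every convex moment. The inequalities are classical; the contribution is the choice of test variable.
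\end{abstract}

\section{Introduction}

A policy must sample a good action before it can reinforce it. The main theorem of Li \cite{li}, the \emph{advantage sampling bound}, controls how often this happens. It consists of the inequalities of Cantelli \cite{cantelli}, Bienaym\'e--Chebyshev and Markov, applied to the advantage of one sampled action. The proof in \cite{li} introduces a free shift and minimizes a rational function of it for the first part, and balances the positive and negative parts of the advantage for the third. The shortest proofs of Cantelli's inequality known to us either start with the minimizer already substituted \cite{billingsley,ion} or invoke Cauchy--Schwarz \cite{dgl}.

This leaves two questions:

\begin{enumerate}[label=(Q\arabic*), leftmargin=*]
\item \textbf{Directness.} Can the sharp bound be reached without solving for the best shift, knowing it beforehand, or calling on another inequality?
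\item \textbf{Extremality.} Can the same step explain why a fork with two values is the worst case?
\end{enumerate}

Both are answered by building the test variable from the unknown \emph{probability} instead of the known variance. Section~\ref{sec:setup} fixes notation. Section~\ref{sec:proof} contains the entire proof of the theorem and settles (Q1). Section~\ref{sec:fork} treats (Q2), and Section~\ref{sec:implications} recovers the sampling budget and the dispersion screen of \cite{li}.

\section{Setup: One State and One Draw}
\label{sec:setup}

Fix a policy $\pi$ over a finite vocabulary and a state $s$, with terminal reward in $[0,1]$ and arbitrary transition dynamics. Draw $a\sim\pi(\cdot|s)$ and abbreviate the action value, state value, advantage and policy variance by
\[
Q=Q^\pi(s,a)\in[0,1],\qquad V=V^\pi(s)=\E[Q],\qquad X=A^\pi(s,a)=Q-V,\qquad \sigma^2=\sigma^2_\pi(s)=\E[X^2].
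\]

\begin{definition}[Discovery]
For $c>0$, the draw is a \emph{discovery} if $X\ge c$. Put $I\triangleq\one\{X\ge c\}$, $p\triangleq\E[I]$ and $q\triangleq1-p$.
\end{definition}

Since $\E[X]=0<c$, some draws are not discoveries, so $q>0$.

\section{Three Averages Prove the Sampling Bound}
\label{sec:proof}

\subsection{Each Part Comes from a Pointwise Inequality}

\begin{theorem}[Advantage sampling bound \cite{li}]
\label{thm:main}
For every $c>0$:
\begin{align}
\text{(one-sided)}\qquad &\Prob(X\ge c)\;\le\;\frac{\sigma^2}{\sigma^2+c^2},\label{eq:one}\\[2pt]
\text{(two-sided)}\qquad &\Prob(|X|\ge c)\;\le\;\frac{\sigma^2}{c^2},\label{eq:two}\\[2pt]
\text{(success-rate)}\qquad &\Prob(X\ge c)\;\le\;\frac{\min\{V,\,1-V\}}{c}.\label{eq:three}
\end{align}
\end{theorem}

\begin{proof}
On a discovery, $qX+pc\ge c$ and $c\le Q-V\le\min\{Q,1-V\}$. As the right sides below are nonnegative, every draw satisfies
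\begin{equation}
c^2I\le(qX+pc)^2,\qquad c^2\,\one\{|X|\ge c\}\le X^2,\qquad cI\le\min\{Q,\,1-V\}.
\label{eq:point}
\end{equation}
Take expectations. The second and third inequalities give \eqref{eq:two} and \eqref{eq:three}. The first gives
\[
pc^2\le q^2\sigma^2+p^2c^2,\qquad\text{that is,}\qquad pq\,c^2\le q^2\sigma^2.
\]
Cancelling $q$ leaves $pc^2\le(1-p)\sigma^2$, which is \eqref{eq:one}.
\end{proof}

The weights can be read off from the problem. Every convex combination of $X$ and $c$ is at least $c$ on a discovery, and $qX+pc$ is the one whose mean equals that of $cI$. With equal means, a comparison of squares is a comparison of variances:
\[
pq\,c^2=\Var(cI)\;\le\;\Var(qX+pc)=q^2\sigma^2 .
\]

\subsection{Matching the Mean Replaces the Optimization}

Bounding an indicator by a polynomial and averaging is the method of Chebyshev and Markov; see Pinelis \cite{pinelis}. The second inequality in \eqref{eq:point} is Chebyshev's own. The third is Markov's argument applied to the values themselves, which removes the need to split $X$ into positive and negative parts. The proofs of \eqref{eq:one} compare as follows.

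\begin{center}
\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Route} & \textbf{Test variable} & \textbf{Step beyond averaging}\\
\midrule
Free shift \cite[App.~C]{li} & $X+u$ & minimize $(\sigma^2+u^2)/(c+u)^2$\\
Preset shift \cite{billingsley,ion,pinelis} & $(cX+\sigma^2)/(c^2+\sigma^2)$ & supply the minimizer $u=\sigma^2/c$\\
Truncation \cite{dgl} & $(c-X)(1-I)$ & Cauchy--Schwarz\\
Covariance (cf.\ \cite{mallows}) & $X(I-p)$ & Cauchy--Schwarz\\
Matched mean (above) & $qX+pc$ & cancel $q$\\
\bottomrule
\end{tabular}
\end{center}

The closest earlier proof is the preset shift, written out by Ion, Klaassen and van den Heuvel \cite[Thm.~2.1]{ion} from a hint of Billingsley. Our variable belongs to the same family, being a multiple of $X+pc/q$. Once its test variable is given, their proof also takes a single line, and we do not claim to improve on its length. The simplification over it lies in what must be known first. Their variable has the final bound as its constant term. Ours is determined by the mean alone, and the bound emerges from an inequality linear in $\sigma^2$ and $c^2$. We know of no earlier appearance of this choice, although something so elementary may well be folklore.

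\section{The Two-Point Fork Is Extremal}
\label{sec:fork}

The proof compares $qX+pc$ with $cI$. Setting them equal and solving for $X$ gives the centered two-point variable
\[
F\;\triangleq\;\frac{c\,(I-p)}{q},
\]
which is $c$ on a discovery and $-pc/q$ otherwise.

\begin{proposition}[Equality case]
\label{prop:equality}
Equality holds in \eqref{eq:one} if and only if $X=F$ almost surely.
\end{proposition}

\begin{proof}
The algebra after \eqref{eq:point} is reversible, so equality means $(qX+pc)^2=c^2I$ almost surely. Since $qX+pc>0$ on a discovery, this says $qX+pc=cI$.
\end{proof}

The canonical fork of \cite{li} has $Q=1$ with probability $\varepsilon\in(0,1)$ and $Q=0$ otherwise. At $c=1-\varepsilon$ it satisfies $X=I-\varepsilon=F$, so it attains the bound.

Because the variance played no part in choosing $F$, the square can be replaced by any convex function with no new choice to make. This recovers the classical two-point reduction, usually obtained from Jensen's inequality.

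\begin{proposition}[Convex moments]
\label{prop:convex}
For every convex $\varphi:\mathbb R\to\mathbb R$,
\[
\E[\varphi(X)]\;\ge\;\E[\varphi(F)]\;=\;p\,\varphi(c)+q\,\varphi(-pc/q).
\]
\end{proposition}

\begin{proof}
Appendix~\ref{app:convex}.
\end{proof}

\section{Implications for Fork Detection}
\label{sec:implications}

\paragraph{Sampling budget.}
The proof produces \eqref{eq:one} in the odds form $pc^2\le q\sigma^2$, which is the form a sample count needs. Keeping the term $V$ discarded in \eqref{eq:point} puts the success-rate bound in the same form.

\begin{corollary}[Discovery budget]
\label{cor:budget}
Let $\sigma^2>0$, so that also $V>0$. If $N$ independent draws contain a discovery with probability at least $\delta>0$, then
\[
N\;\ge\;\delta\Big(1+\max\Big\{\frac{c^2}{\sigma^2},\,\frac cV\Big\}\Big).
\]
\end{corollary}

\begin{proof}
The union bound gives $Np\ge\delta$. Inequality \eqref{eq:one} gives $1/p\ge1+c^2/\sigma^2$, and averaging $(V+c)I\le Q$ gives $1/p\ge1+c/V$.
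\end{proof}

\paragraph{Dispersion screen.}
Li also bounds the policy variance by the Gini dispersion $\Disp\triangleq1-\sum_a\pi_a^2$, where $\pi_a=\pi(a|s)$, using a lemma on individual advantages. The standard pairwise formula for the variance makes that lemma unnecessary and gains a factor of two. A bound of the same form for score gradients appears in \cite[App.~B.2]{zhang}.

\begin{proposition}[Dispersion bound]
\label{prop:gini}
We have $\sigma^2\le\tfrac12\Disp\le\sum_a\pi_a(1-\pi_a)^2\le\Disp$. The first inequality is an equality on the canonical fork.
\end{proposition}

\begin{proof}
Appendix~\ref{app:gini}.
\end{proof}

A detector looking for states with $\sigma^2\ge\tau$ may therefore discard every state with $\Disp<2\tau$.

\section{Conclusion}

The advantage sampling bound is the expectation of the three inequalities in \eqref{eq:point}. Its sharp one-sided constant comes from mixing the advantage with the threshold until the mean matches that of the scaled discovery indicator. The same choice produces the extremal fork, for the variance and for every other convex moment.

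\appendix

\section{Proof of Proposition~\ref{prop:convex}}
\label{app:convex}

\begin{proof}
Both $X$ and $F$ are centered, so subtracting an affine function from $\varphi$ changes the two sides equally. Subtract a supporting line at $-pc/q$. Then $\varphi\ge0$, $\varphi(-pc/q)=0$, and $\varphi$ is nondecreasing on $[-pc/q,\infty)$, an interval containing $c$. Hence $\varphi(X)\ge\varphi(c)\,I=\varphi(F)$ for every draw. Take expectations.
\end{proof}

\section{Proof of Proposition~\ref{prop:gini}}
\label{app:gini}

\begin{proof}
Sums over $a\ne b$ run over ordered pairs, so $\Disp=\sum_{a\ne b}\pi_a\pi_b$. Since values lie in $[0,1]$,
\[
\sigma^2=\frac12\sum_{a\ne b}\pi_a\pi_b\big(Q^\pi(s,a)-Q^\pi(s,b)\big)^2\le\frac12\Disp .
\]
Both sides equal $\varepsilon(1-\varepsilon)$ on the canonical fork. Symmetrizing in $a$ and $b$,
\[
\sum_a\pi_a(1-\pi_a)^2=\sum_{a\ne b}\pi_a\pi_b(1-\pi_a)=\sum_{a\ne b}\pi_a\pi_b\Big(1-\frac{\pi_a+\pi_b}{2}\Big).
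\]
The last factor lies in $[\tfrac12,1]$, which gives the other two inequalities.
\end{proof}

\end{document}
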